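\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\T}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\TV}{\operatorname{TV}}\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp limits of conditional prediction-powered inference for stationary spatial populations with unknown label acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Prediction-powered inference (PPI) for a census regression must correct for where the reference labels were acquired. When inclusion probabilities are unknown, existing conditional guarantees rely on smoothness. We show that stationarity of the prediction errors can replace smoothness, and we determine the resulting precision. Consider $n$ expected labels on a raster of $N$ sites, with an arbitrary unknown acquisition intensity bounded above and below. If the errors are a finite-dimensional trend plus a stationary field of variance at most $\sigma^2$, the minimax error for every census coefficient has order $\sigma\min\{1,\sqrt{\log(N/n)/n}\}$. No continuity, mixing or spectral decay is assumed. Weights that minimize the largest Fourier coefficient of the calibration defect attain this rate. A matching lower bound for all estimators shows that the logarithm is the price of not knowing the inclusion probabilities. We then locate the boundary of root-$n$ inference for fields with a nugget. For polynomially small sampling fractions, root-$n$ estimation is possible if and only if the variogram bound at the typical distance between labels is $O(1/\log N)$. When that bound is $o(1/\log N)$, feasible Wald regions have asymptotically nominal coverage conditional on the realised population. Irregular frames and discontinuous covariates, maps and intensities are allowed.
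\end{abstract}
\noindent\textit{Keywords:} prediction-powered inference; finite-population regression; stationary random field; minimax rate; conditional coverage.

\section{Introduction}
A remote-sensing product supplies a prediction at every site of a region, while reference measurements are available at only a few. Those sites are often chosen for accessibility or cost, through a mechanism that nobody has recorded. We study the regression coefficients that a complete census of reference measurements would give, and ask how accurately they can be recovered in this situation.

Prediction-powered inference \citep{ppi} and calibration weighting \citep{deville} correct a full-frame calculation with labelled residuals. With known inclusion probabilities, the correction has error of order $n^{-1/2}$ for every bounded population; see \citet{aronow} for recent design-based minimax theory. With unknown probabilities, some structure is indispensable \citep{robinsritov}. The usual choice is smoothness. In the independent missing-data model with $d$ covariates, root-$n$ estimation requires the smoothness indices of the propensity and the regression to sum to at least $d/2$ \citep{robins}. For spatial associations, \citet{burt} control bias through a Lipschitz mean.

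The closest work is \citet{shirota}, who asks for coverage under repeated label acquisition, conditional on an entire spatially dependent population. That paper identifies the obstruction as the projection of the error field onto a calibration defect. Its sufficient conditions require Sobolev smoothness above $d/2$ for each coefficient loading divided by the acquisition intensity, and polynomial covariance decay in a bounded basis. They are verified on Fourier and cosine grids. Irregular frames and discontinuous map boundaries are left open, and the accompanying failure example applies to a restricted class of dictionaries. It was therefore not known which conditions belong to the inference problem and which belong to the estimator.

We answer this question for stationary errors and arbitrary intensities. The relevant quantity is
\[
 \sup_\omega\Big|\sum_{i=1}^N(w_i-\ell_i/N)e^{\ii\omega\cdot s_i}\Big|,
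\]
where $s_i$ are the sites, $\ell_i$ the census loadings and $w_i$ the weights, which vanish at unlabelled sites. A stationary field has uncorrelated frequency components. Its contribution to the squared error is consequently an average of squared Fourier coefficients of the defect, and the displayed maximum controls every spectrum at once. The maximum can be minimized without knowing why any site was labelled.

There are three main results. Theorem~\ref{th:rate} gives the minimax rate over all stationary fields: unknown inclusion probabilities multiply the squared error by $\log(N/n)$. Theorem~\ref{th:wald} gives root-$n$ Wald regions with nominal conditional coverage under a logarithmic condition on the variogram, with no smoothness of the intensity or the loadings. Theorem~\ref{th:lower} is a lower bound for all estimators, on every lattice frame and for every coefficient. It supplies the converse to Theorem~\ref{th:rate} and shows that the variogram condition is on the correct scale.

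Our weights belong to the minimax balancing tradition \citep{hirshberg}. \citet{athey} use maximum-norm balance for sparse linear models, and \citet{huling} use an integrated distance between characteristic functions. A realised stationary field need not be sparse, and the $\ell_1$ norm of its Fourier coefficients can have order $\sqrt N$. Robustness to an unknown spectrum is studied by \citet{rabhi} for choosing a design, and robustness to spatial correlation by \citet{muller} for superpopulation parameters. The logarithm in our lower bound resembles the cost of an unknown design in sparse regression \citep{caiguo}. Here, however, the hidden alignment must be compatible with stationarity, and it may involve many more than $\sqrt N$ frequencies. The origins of the proof techniques are given in Section~\ref{sec:outline}.

\section{The census target and spectral calibration}
We use the target and sampling law of \citet{shirota}, with a different correction.

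\subsection{Frame, target and label acquisition}
The frame consists of distinct sites $s_1,\ldots,s_N\in\{1,\ldots,M\}^d$. Regressors $X\in\R^{N\times p}$ and predictions $f\in\R^N$ are fixed and known. For responses $Y$, put $\Delta=Y-f$ and
\[
 J=N^{-1}X^TX,\qquad L=XJ^{-1},\qquad
 \beta_U=N^{-1}L^TY=\beta_f+N^{-1}L^T\Delta,
\]
where $\beta_f=N^{-1}L^Tf$. When a coefficient $j$ is fixed, $\ell$ denotes column $j$ of $L$. A dictionary $B\in\R^{N\times K}$, normalized by $B^TB/N=I$, spans the constant and the columns of $X$. It may also span $f$. The dimensions $d,p,K$ are fixed, and the entries of $X$, $B$ and $J^{-1}$ are uniformly bounded.

Responses are observed on $S=\{i:R_i=1\}$. The $R_i$ are independent Bernoulli variables, independent of $\Delta$, with probabilities
\begin{equation}\label{eq:acq}
 \pi_i=(n/N)\lambda_i,\qquad N^{-1}\sum_i\lambda_i=1,\qquad
 \lambda_-\le\lambda_i\le\lambda_+,
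\end{equation}
for fixed $0<\lambda_-<1<\lambda_+$. The expected count $n$ is known and $\lambda$ is unknown. Limits are taken as $n\to\infty$ and $n/N\to0$.

We write $P_\xi$ for the field law and $P_p(\cdot\mid\mathcal U_N)$ for the sampling law given the complete population. The symbols $P$, $O_p$ and $o_p$ refer to their joint law. Our upper bounds hold along every admissible sequence of frames, intensities and fields, and hence uniformly. Positive constants $c,C$ may change between occurrences. Unmarked norms are Euclidean, and products of frame vectors are componentwise.

\subsection{Calibrated weights and their Fourier defect}
For $w\in\R^N$ supported on $S$, define the defect $z(w)=w-\ell/N$. Call $w$ \emph{calibrated} if $B^Tz(w)=0$. The estimator and its error are
\begin{equation}\label{eq:est}
 \widehat\beta_j=\beta_{f,j}+w^T\Delta,\qquad
 \widehat\beta_j-\beta_{U,j}=z(w)^T\Delta .
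\end{equation}
Calibration removes any trend $B\gamma$ from this error, whatever the size of $\gamma$.

Let $r=\lceil Mn^{-1/d}\rceil$ be the typical distance between labels, and let $\mathcal H=\{h\in\Z^d:\norm h_\infty\le r\}$. For $\omega\in[-\pi,\pi]^d$ put
\[
 \widehat z(\omega)=\sum_iz_ie^{\ii\omega\cdot s_i},\qquad
 \rho(\omega)^2=|\mathcal H|^{-1}\sum_{h\in\mathcal H}|e^{\ii\omega\cdot h}-1|^2 .
\]
We measure a defect by
\[
 |z|_0=\sup_\omega|\widehat z(\omega)|
 \qquad\text{or}\qquad
 |z|_r=\sup_{\omega\ne0}|\widehat z(\omega)|/\rho(\omega).
\]
The second criterion is finite for zero-sum vectors and demands closer balance at low frequencies. Minimizing either criterion over calibrated weights is a convex problem that involves neither $\lambda$ nor the responses.

\section{The minimax rate and a threshold for conditional validity}

\subsection{Field classes and finite-sample coverage}
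A random frame vector $v$ belongs to $\mathcal S(\sigma)$ if
\[
 \E_\xi vv^T\preceq\big(\Gamma(s_i-s_l)\big)_{i,l}
\]
for some stationary covariance function $\Gamma$ on $\Z^d$ with $\Gamma(0)\le\sigma^2$. This includes every centred weakly stationary field of variance at most $\sigma^2$, whether or not it is ergodic.

By a variogram we mean a function $\psi(h)=\E\{Z(s+h)-Z(s)\}^2$, for a field $Z$ on $\Z^d$ such that this expectation is finite and independent of $s$. We write $v\in\mathcal V(\sigma)$ if some variogram satisfies
\[
 |\mathcal H|^{-1}\sum_{h\in\mathcal H}\psi(h)\le\sigma^2,\qquad
 \E_\xi(z^Tv)^2\le-\tfrac12\sum_{i,l}z_iz_l\psi(s_i-s_l)
 \quad\text{whenever }\sum_iz_i=0 .
\]
The second condition is an equality when $v_i=Z(s_i)$. Thus $\mathcal V(\sigma)$ restricts a field with stationary increments only through its variation within the label spacing.

\begin{proposition}[Worst-case error and conditional coverage]\label{pr:risk}
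Let $\Delta=B\gamma+v$, and let $w$ be calibrated weights determined by $S$. Write $\mathcal I=|z(w)|_0$ for the class $\mathcal S(\sigma)$ and $\mathcal I=|z(w)|_r$ for $\mathcal V(\sigma)$. The supremum of $\E_\xi\{(\widehat\beta_j-\beta_{U,j})^2\mid S\}$ over the class equals $\sigma^2\mathcal I^2$. For $\alpha_0,\eta\in(0,1)$, the interval $\mathcal C=\widehat\beta_j\pm\sigma\mathcal I/\sqrt{\alpha_0\eta}$ satisfies
\[
 P_\xi\big\{P_p(\beta_{U,j}\in\mathcal C\mid\mathcal U_N)\ge1-\alpha_0\big\}\ge1-\eta .
\]
Here $\mathcal C=\R$ if no calibrated weights exist.
\end{proposition}

This statement needs only independence of $S$ and the field. The acquisition law determines the length of the interval.

\subsection{The price of unknown inclusion probabilities}
Define
\[
 \theta_N=\min\Big\{1,\sqrt{\log(N/n)/n}\Big\}.
\]

\begin{theorem}[Minimax rate under stationarity]\label{th:rate}
Suppose $\log(M^d/n)\le C\log(N/n)$. Consider all intensities in \eqref{eq:acq} and all errors $\Delta=B\gamma+v$ with $\gamma\in\R^K$ and $v\in\mathcal S(\sigma)$, where $\sigma>0$. The following hold for every coefficient $j$.
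\begin{enumerate}
\item[(a)] Calibrated weights minimizing $|z(w)|_0$ satisfy $|z(w)|_0=O_p(\theta_N)$. The estimation error and the length of the interval in Proposition~\ref{pr:risk} are therefore $O_p(\sigma\theta_N)$.
\item[(b)] For each $\eta>0$ there is $c_\eta>0$ such that
\[
 \liminf_{N\to\infty}\ \inf_T\ \sup\
 P\{|T-\beta_{U,j}|\ge c_\eta\sigma\theta_N\}\ge\tfrac12-\eta .
\]
The infimum is over all estimators based on the frame and $(S,Y_S)$, and the supremum is over the model.
\item[(c)] If the inclusion probabilities are known, error $O_p(\sigma n^{-1/2})$ is attainable.
\end{enumerate}
\end{theorem}

The frame condition holds for a raster of any shape that occupies a fixed fraction of its bounding cube, however slowly $n/N$ tends to zero. It also holds for arbitrary scattered lattice sites when $M\le N^C$ and $N\ge n^{1+c}$. The estimator in (a) has no tuning parameter and does not use $\sigma$.

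\subsection{Implemented covariance and primitive conditions}
We next separate a nugget from the spatial component and seek ordinary Wald regions. Assume $d\ge2$ and, for a fixed $c_F>0$,
\begin{equation}\tag{F}\label{eq:F}
 \#\{l:\norm{s_l-s_i}_\infty\le t\}\ge c_FN(t/M)^d
 \qquad\text{for all }i\text{ and }r\le t\le M .
\end{equation}
The field model is
\begin{equation}\tag{V}\label{eq:V}
 \Delta=B\gamma+v+\zeta,\qquad\gamma\in\R^K,\qquad v\in\mathcal V(\sigma_N).
\end{equation}
Given $v$, the $\zeta_i$ are independent and centred, with variances $\varsigma_i^2$ and
\begin{equation}\tag{ND}\label{eq:ND}
 \max_i\E_\xi(\zeta_i^4\mid v)\le C,\qquad \max_i\varsigma_i^{-2}=O_p(1).
\end{equation}

Choose an integer $2\le k\le\log n$. For $i\in S$, let $\mathcal N_i$ contain the $k$ labelled units nearest to $s_i$ in maximum distance, including $i$ and breaking ties by index. Put $D_i=1+\max_{l\in\mathcal N_i}\norm{s_l-s_i}_\infty/r$. For each coefficient, minimize $\norm w^2$ over calibrated weights subject to
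\begin{equation}\label{eq:program}
 |z(w)|_r^2\le\frac{k^4\log M}{n},\qquad
 \sum_{i\in S}D_i^2w_i^2\le\frac{k^4}{n},\qquad
 \max_iw_i^2\le\frac1{n\sqrt k}.
\end{equation}
Collect the solutions in $W\in\R^{N\times p}$, with rows $W_i^T$, and set $\widehat\beta=\beta_f+W^T\Delta$.

To estimate the covariance, subtract from $\Delta_i$ and from row $i$ of $B$ their averages over $\mathcal N_i$. Regress the centred errors on the centred rows with weights $\norm{W_i}^2$, and call the residuals $\widehat e_i$. For a fixed matrix $F$ of full row rank $p_F$, define
\begin{gather*}
 \widehat V=\sum_{i\in S}W_iW_i^T\widehat e_i^{\,2},\\
 \mathcal C_F=\big\{b:(\widehat\beta-b)^TF^T(F\widehat VF^T)^{-1}F(\widehat\beta-b)
 \le\chi^2_{p_F,1-\alpha_0}\big\}.
\end{gather*}
An undefined region counts as noncoverage.

\begin{theorem}[Conditional validity for arbitrary intensities]\label{th:wald}
Assume $d\ge2$, \eqref{eq:F}, \eqref{eq:V} and \eqref{eq:ND}. If
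\[
 k\to\infty,\qquad k\le\log n,\qquad k^4\sigma_N^2\log M\to0,
\]
then $n\widehat V=O_p(1)$ and
\[
 P_p(\beta_U\in\mathcal C_F\mid\mathcal U_N)\longrightarrow1-\alpha_0
 \quad\text{in }P_\xi\text{-probability}.
\]
If every $\varsigma_i^2$ equals a fixed constant $\varsigma^2$, then also
$\widehat V_{jj}\le\{1+o_p(1)\}\,\varsigma^2N^{-2}\sum_iL_{ij}^2/\pi_i$.
\end{theorem}

A suitable $k$ exists whenever $\sigma_N^2\log M\to0$. The last bound is the first-order variance of the Horvitz--Thompson correction available to an oracle who knows $\pi$, $\gamma$ and the whole of $v$.

\begin{corollary}[The root-$n$ boundary]\label{cor:threshold}
Assume $d\ge2$, \eqref{eq:F}, $n^{1+c}\le N\le e^n$, $M\le N^C$ and $0<\sigma_N\le1$. Consider model \eqref{eq:V} with conditional nugget variances at least $1/2$ and conditional fourth moments at most $3$. In the sense of Theorem~\ref{th:rate}(a) and (b), the minimax error for every coefficient has order
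\[
 \sqrt{(1+\sigma_N^2\log N)/n}.
\]
Uniform root-$n$ estimation is thus possible if and only if $\sigma_N^2\log N=O(1)$. If $\sigma_N^2\log N\to0$, nominal conditional Wald coverage is attainable at this rate. If $\sigma_N^2\log N\to\infty$, no interval has, uniformly over the model, both length $O_p(n^{-1/2})$ and limiting coverage above $1/2$.
\end{corollary}

\begin{corollary}[Euclidean fields on irregular regions]\label{cor:euclid}
Let $d\ge2$ and $N\le n^C$. Let the frame comprise the lattice points $s$ for which $s/M$ lies in a fixed Lipschitz domain in $(0,1)^d$. Suppose $\Delta=B\gamma+v+\zeta$, with a nugget satisfying \eqref{eq:ND} and $v_i=\mu(s_i/M)+Z(s_i/M)$. Here $\mu$ belongs to the Sobolev space $H^t(\R^d)$ with $t>d/2$, and $Z$ is a fixed field on $\R^d$ whose variogram satisfies
\[
 \psi_0(h)=O\big[\{\log(1/\norm h)\}^{-a}\big]\quad(h\to0),\qquad a>1 .
\]
Then Theorem~\ref{th:wald} applies with $k=\lceil\log\log n\rceil$.
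\end{corollary}

Every Euclidean Mat\'ern covariance is included, with unknown range and smoothness. So are binary responses with a latent Mat\'ern logit, for an arbitrary bounded map $f$ in the span of $B$. For $d\ge2$ and $N\le n^C$, Theorem~\ref{th:wald} also covers the Gaussian Fourier and cosine fields of \citet[Corollaries 1 and 2]{shirota}, now for every intensity in \eqref{eq:acq}. Supplement~\ref{s:cor} verifies these statements.

\subsection{Proof outline}\label{sec:outline}
\paragraph{1. Use the true probabilities only to prove feasibility.}
The optimized weights do at least as well as any comparison weights, including weights built from $\lambda$. Inverse-probability weights and a union bound give a defect of order $\sqrt{\log M/n}$. To obtain $\log(N/n)$, we remove a small part of the sampling error and treat it as the target for a fresh subsample. The removal step follows the Gaussian-measure approach of \citet{gluskin} and \citet{rothvoss} to the discrepancy theorem of \citet{spencer}. The repeated correction is in the spirit of \citet{deleeuw}.

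\paragraph{2. Reduce the defect to local differences.}
For $|\cdot|_r$, the comparison weights use a nearest-neighbour predictor as a control variate, as in \citet{blanchet} and \citet{leluc}. Their defect is a sum of independent local differences. Two further corrections impose exact calibration, even when $B$ is discontinuous.

\paragraph{3. Condition on the population.}
We draw two independent label sets from one population. Their Wald statistics are asymptotically independent because $n/N\to0$, so the conditional coverage probability has vanishing variance. This device is due to \citet{hoeffding}. Local residuals for variance estimation follow \citet{abadie}.

\paragraph{4. Hide a displacement in a random shift.}
The lower bound builds the intensity and the field from the same bounded function, an imaginary Riesz product of the kind used by \citet{salem}. A martingale decomposition compares two experiments one frequency at a time. Pairwise independence of the phases at different sites is enough to bound each comparison.

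\subsection{Why target-weight smoothness is not needed}
A projection argument makes the defect small by approximating $\ell/\lambda$. Under \eqref{eq:acq} that vector can vary arbitrarily between adjacent sites and cannot be estimated consistently. Spectral calibration needs only a defect with no large component at any single frequency.

The gain is clearest without a nugget. For a variogram of order $\norm h^{2a}$ on the unit cube, $0<a\le1$, we have $\sigma_N=O(n^{-a/d})$. Proposition~\ref{pr:risk} and Lemma~\ref{lem:local} with $k=2$ then give error $O_p(n^{-1/2-a/d}\sqrt{\log M})$ for $d\ge2$. Apart from the logarithm, this is the rate that \citet{leluc} obtain for H\"older integrands by sampling from the target measure itself.

\section{Hidden alignment and limits of correction}
The following bound places no condition on the arrangement of the sites or on the form of the estimator.

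\begin{theorem}[A displacement that no estimator can remove]\label{th:lower}
Let $0<\sigma_N\le1$ and $n\sigma_N^2\theta_N^2\ge1$, and fix a coefficient $j$. For every $\eta>0$ there is $c_\eta>0$ with the following property. For all large $N$ and every estimator $T$, there are an intensity satisfying \eqref{eq:acq} and a law of $\Delta\in\{-1,1\}^N$ such that
\[
 P\{|T-\beta_{U,j}|\ge c_\eta\sigma_N\theta_N\}\ge\tfrac12-\eta .
\]
Under this law, $\Delta$ is a multiple of column $j$ of $X$ plus $v+\zeta$. The field $v$ is centred and strictly stationary on $\Z^d$, with $|v_i|\le\sigma_N/4$. Given $v$, the $\zeta_i$ are independent and centred, with variances in $[3/4,1]$ and fourth moments at most $3$. If column $j$ is constant, $\Delta$ itself is strictly stationary.
\end{theorem}

The mechanism is as follows. The intensity and the field share $m$ frequencies, each carrying a fraction of order $1/m$ of their variation. Their relative phases are uniform, which makes the field stationary. The $m$ contributions to the displacement then have random signs and sum to order $\sigma_N/\sqrt m$. When $m$ is a large multiple of $n/\log(N/n)$, the frequencies are too weak to locate, and the displacement cannot be distinguished from a change in trend. Supplement~\ref{s:lower} proves this.

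\section{Discussion and scope}
Under stationarity, ignorance of the inclusion probabilities reduces the effective label count from $n$ to the order of $n/\log(N/n)$. That loss disappears at first order when the structured variation between neighbouring labels is small on the scale $1/\log N$. Neither conclusion requires a model for label acquisition beyond \eqref{eq:acq}.

Several limits should be kept in view. Acquisition must be independent of the realised errors, so outcome-dependent preferential sampling is excluded. The finite-sample interval needs a bound on $\sigma$. The lower bound uses two-valued errors, and we do not claim it for the Gaussian subclass. Theorem~\ref{th:rate} covers every vanishing sampling fraction, whereas the threshold in Corollary~\ref{cor:threshold} is proved for polynomially small fractions. Finally, Theorem~\ref{th:wald} does not contain the whole recovery theorem of \citet{shirota}, which concerns another estimator and permits dependent nuggets, growing protected spaces and arbitrarily large $N$.

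\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}
\noindent All proofs are given here. Auxiliary notation is local to each section, and $\delta_i$ is the $i$th coordinate vector of $\R^N$.

\section{Spectral identities and exact calibration}\label{s:basic}
\begin{proof}[Proof of Proposition~\ref{pr:risk}]
The error is $z^Tv$, where $z=z(w)$ sums to zero. Herglotz's theorem gives $\Gamma(h)=\int e^{\ii\omega\cdot h}\nu(d\omega)$ for a positive measure of mass $\Gamma(0)$. For $v\in\mathcal S(\sigma)$ it follows that
\[
 \E_\xi(z^Tv)^2\le\int|\widehat z|^2d\nu\le\sigma^2|z|_0^2 .
\]
By the L\'evy--Khintchine formula \citep[Section 18]{berg}, a variogram on $\Z^d$ has the form
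\[
 \psi(h)=\sum_{a=1}^d(u_a\cdot h)^2+\int_{\omega\ne0}|e^{\ii\omega\cdot h}-1|^2\nu(d\omega)
\]
with $u_a\in\R^d$ and a positive measure $\nu$ on the torus. Therefore
\[
 -\tfrac12\sum_{i,l}z_iz_l\psi(s_i-s_l)
 =\sum_a\lim_{t\to0}t^{-2}|\widehat z(tu_a)|^2+\int|\widehat z|^2d\nu
 \le|z|_r^2\,|\mathcal H|^{-1}\sum_{h\in\mathcal H}\psi(h),
\]
using $|\widehat z|\le|z|_r\rho$ in both terms. This proves the upper bound for $\mathcal V(\sigma)$.

For equality, take $v_i=\sqrt2\,A\cos(\omega\cdot s_i+\chi)$ with a uniform phase $\chi$. Its mean squared error is $A^2|\widehat z(\omega)|^2$. Choose $A=\sigma$ or $A=\sigma/\rho(\omega)$, and take the supremum over $\omega$. Finally, Chebyshev's inequality bounds the joint noncoverage probability by $\alpha_0\eta$. Apply Markov's inequality to the conditional noncoverage probability.
\end{proof}

We record two elementary bounds. First, $\rho(\omega)^2=2-2\prod_a\mathcal D(\omega_a)$, where
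\[
 \mathcal D(t)=\frac1{2r+1}\sum_{|h|\le r}\cos(ht)=\frac{\sin\{(2r+1)t/2\}}{(2r+1)\sin(t/2)} .
\]
Let $|t|\le\pi$. If $(2r+1)|t|\ge3\pi/2$, then $|\mathcal D(t)|\le2/3$. Otherwise $r|t|\le3\pi/4$, and the cosine sum gives $-2^{-1/2}\le\mathcal D(t)\le1-cr^2t^2$. Hence $\rho(\omega)\ge c\min(1,r\norm\omega)$, and
\begin{equation}\label{eq:pair}
 |\delta_i-\delta_l|_r\le C(1+\norm{s_i-s_l}_\infty/r),\qquad
 |y|_r\le Cn^{1/d}\norm y_1\quad\text{if }\sum_iy_i=0 .
\end{equation}

Second, Chebyshev's inequality gives $B_S^TB_S\succeq cnI$ and $|S|\le2n$ with probability tending to one. On that event, for any $e\in\R^K$, the vector $y(e)=B_S(B_S^TB_S)^{-1}e$, extended by zero, satisfies
\begin{equation}\label{eq:repair}
 B^Ty(e)=e,\qquad\norm{y(e)}_1\le C\norm e .
\end{equation}

\section{Proof of the minimax theorem}\label{s:rate}
\begin{lemma}\label{lem:balance}
Let $\varphi_1,\ldots,\varphi_Q\in[-1,1]^N$ and put $\norm z_\Phi=\max_h|\varphi_h^Tz|$. Suppose $\pi_i\ge\pi_0$ for all $i$, and let $\Lambda\ge\max\{\Lambda_0,1/\pi_0,1+Q/N\}$, where $\Lambda_0$ is a sufficiently large absolute constant. If $\norm u_\infty\le1/N$, then
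\[
 \E\min_{\operatorname{supp}w\subseteq S}\norm{w-u}_\Phi\le C\sqrt{\log\Lambda/(N\pi_0)} .
\]
\end{lemma}
\begin{proof}
We use two Gaussian inequalities. A centred Gaussian vector satisfies $P(|G_h|\le t_h\text{ for all }h)\ge\prod_hP(|G_h|\le t_h)$ \citep{sidak}. A standard Gaussian vector $g$ can be coupled with a vector $g'$ of any given law so that $\E\norm{g-g'}^2$ is at most twice the relative entropy of that law with respect to the law of $g$ \citep{talagrand}.

\emph{One step.} For $\alpha,\beta>0$ define the seminorm
\[
 \Psi(z)=\min_x\{\norm{z-x}_\Phi+\alpha\norm x+\beta\norm x_\infty\}.
\]
Fix $y\in\R^N$ and $s\ge2$. The convex set $\mathcal K=\{x:\norm{yx}_\Phi\le s\norm y,\ \norm x_\infty\le s\}$ has Gaussian measure at least
\[
 (1-e^{-s^2/2})^{Q+N}\ge\exp(-2\Lambda Ne^{-s^2/2}).
\]
Couple $g$ with the Gaussian law conditioned on $\mathcal K$. This gives $g'\in\mathcal K$ with $\E\norm{g-g'}\le2\sqrt{\Lambda N}e^{-s^2/4}$. Let $\varepsilon$ be the sign vector of $g$, and write
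\[
 \sqrt{2/\pi}\,\varepsilon=\E(g'\mid\varepsilon)+e,\qquad e=\E(g-g'\mid\varepsilon).
\]
The first term lies in $\mathcal K$. Consequently $\norm e_\infty\le2s$, while $\E\norm e\le2\sqrt{\Lambda N}e^{-s^2/4}$. Multiplying by $y$ gives
\[
 \sqrt{2/\pi}\,\E\Psi(\varepsilon y)\le s\norm y+2\big(\alpha\sqrt{\Lambda N}e^{-s^2/4}+\beta s\big)\norm y_\infty .
\]
Now let $x\in\R^N$ be arbitrary, let $S'$ be a Bernoulli sample with constant probability $a$, and take $y=x\mathbf1_{S'}/a$. Symmetrization gives $\E\Psi(x-y)\le2\E\Psi(\varepsilon y)$, so
\begin{equation}\label{eq:step}
 \E\Psi(x-y)\le\frac{6s}{\sqrt a}\norm x
 +\frac6a\big(\alpha\sqrt{\Lambda N}e^{-s^2/4}+\beta s\big)\norm x_\infty .
\end{equation}

\emph{Iteration.} For $t\ge1$ put
\[
 a_t=2^{-t}\pi_0,\qquad s_t=4t\sqrt{\log\Lambda},\qquad
 \alpha_t=6s_t/\sqrt{a_t},\qquad\beta_t=\sqrt N\Lambda^{-t^2}.
\]
Since $\sum_ta_t\le\pi_i$, we may couple independent Bernoulli$(a_t)$ samples $S_t$ so that all lie in $S$. For large $\Lambda_0$ and every $t\ge1$, we have $6\alpha_{t+1}\sqrt\Lambda/a_t\le\Lambda^{3t}/2$ and $6s_t/a_t\le\Lambda^{2t+1}/2$. Thus
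\begin{equation}\label{eq:constants}
 (6/a_t)\big(\alpha_{t+1}\sqrt{\Lambda N}\Lambda^{-4t^2}+\beta_{t+1}s_t\big)\le\beta_t .
\end{equation}
Start from $u_1=u$. Set $y_t=u_t\mathbf1_{S_t}/a_t$, and let $u_{t+1}$ attain the minimum defining $\Psi(u_t-y_t)$ with parameters $(\alpha_{t+1},\beta_{t+1})$. Write $A_t=\alpha_t\norm{u_t}+\beta_t\norm{u_t}_\infty$. By \eqref{eq:step} and \eqref{eq:constants},
\[
 \E\big(\norm{u_t-y_t-u_{t+1}}_\Phi+A_{t+1}\mid S_1,\ldots,S_{t-1}\big)\le A_t .
\]
Choose $T$ with $\alpha_{T+1}\ge\sqrt N$, so that $\norm{u_{T+1}}_\Phi\le A_{T+1}$. Telescoping gives
\[
 \E\Big\|u-\sum_{t\le T}y_t\Big\|_\Phi\le A_1\le C\sqrt{\log\Lambda/(N\pi_0)},
\]
and the sum is supported on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Bernstein's inequality bounds each partial derivative of $\widehat z$ by $M|z|_0$. Hence $|z|_0$ is at most twice the maximum of $|\widehat z|$ over a grid of $O(M^d)$ frequencies. Apply Lemma~\ref{lem:balance} to the corresponding sines and cosines and the rescaled columns of $B$. Take $u$ proportional to $\ell/N$, $\pi_0=\lambda_-n/N$ and $\Lambda=CM^d/n$. We obtain $w$ supported on $S$ with
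\[
 |z(w)|_0+\norm{B^Tz(w)}=O_p\big\{\sqrt{\log(N/n)/n}\big\}.
\]
When $\log(N/n)>n$, take $w=0$, for which the left side is bounded. Subtracting $y\{B^Tz(w)\}$ gives calibrated weights with the same order of defect, by \eqref{eq:repair} and $|y|_0\le\norm y_1$. Proposition~\ref{pr:risk} now proves (a).

For (b), use Theorem~\ref{th:lower} with $\sigma_N=1$. Its field satisfies $\E_\xi(v+\zeta)(v+\zeta)^T\preceq\E_\xi vv^T+I$, so $v+\zeta\in\mathcal S(\sqrt2)$. Multiply $\Delta$ by $\sigma/\sqrt2$.

For (c), take $w_i=R_i\ell_i/(N\pi_i)$. Independence of the labels gives $\E\{z(w)^Tv\}^2\le C\sigma^2/n$ and $B^Tz(w)=O_p(n^{-1/2})$. The correction \eqref{eq:repair} removes the trend and adds error $O_p(\sigma n^{-1/2})$.
\end{proof}

\section{Comparison weights at the label spacing}
\begin{lemma}\label{lem:local}
Assume $d\ge2$ and \eqref{eq:F}, and let $2\le k\le\log n$. With probability tending to one there are calibrated weights $w^\circ$ such that
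\[
 |z(w^\circ)|_r^2=O_p\Big(\frac{k^2\log M}n\Big),\qquad
 \norm{Dw^\circ}^2=O_p\Big(\frac{k^2}n\Big),\qquad
 \norm{w^\circ-w^H}^2=O_p\Big(\frac1{kn}\Big).
\]
Here $w_i^H=\ell_i\mathbf1\{i\in S_1\}/(N\pi_i')$, where $S_1\subseteq S$ is a Bernoulli sample with probabilities $\pi_i'=(1-1/k)\pi_i$.
\end{lemma}
\begin{proof}
\emph{Local averages.} Couple independent Bernoulli samples $S_0,S_1\subseteq S$ with probabilities $\pi_i/k$ and $\pi_i'$. Work on $\{|S_0|\ge k\}$, whose probability tends to one. For every frame unit $i$, let $A_i\in\R^N$ be the uniform probability vector on its $k$ nearest units in $S_0$. Put $\tau_i=\delta_i-A_i$, and write the distance to the farthest of these units as $kr(\varrho_i-1)$.

For $t\ge1$ with $tkr\le M$, condition \eqref{eq:F} gives an expected count of at least $ct^dk^{d-1}\ge ct^dk$ units of $S_0$ within distance $tkr$ of $s_i$. Chernoff's inequality gives $P(\varrho_i>1+t,\ |S_0|\ge k)\le e^{-ct^d}$ for all $t$ above a constant. The event is empty if $tkr>M$. Therefore
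\begin{equation}\label{eq:radii}
 N^{-1}\sum_i\varrho_i^2=O_p(1),\qquad\sum_{i\in S_1}\varrho_i^2=O_p(n).
\end{equation}
Set $D_i^\circ=1+k(\varrho_i-1)$. This depends only on $S_0$ and bounds $D_i$ on $S$. The triangle inequality gives $D_l^\circ\le2k\varrho_i$ on the support of $A_i$. With \eqref{eq:pair},
\begin{equation}\label{eq:tau}
 \norm{A_i}^2=1/k,\qquad
 |\tau_i|_r+\norm{D^\circ\tau_i}+\norm{D^\circ A_i}+D_i^\circ\le Ck\varrho_i .
\end{equation}

Put $\xi_i=w_i^H-\ell_i/N$ and $w^1=w^H-\sum_i\xi_iA_i$. Then $w^1$ is supported on $S$ and $z(w^1)=\sum_i\xi_i\tau_i$. Given $S_0$, the $\xi_i$ are independent and centred, with variances at most $C/(nN)$. Taking conditional second moments and using \eqref{eq:radii} and \eqref{eq:tau} gives
\[
 \norm{w^1-w^H}^2=O_p\{1/(kn)\},\qquad\norm{D^\circ w^1}^2=O_p(k^2/n).
\]

\emph{The Fourier bound.} For $0<t\le\pi\sqrt d$ and unit vectors $u$, consider $\widehat\tau_i(tu)/\min(1,rt)$. Its modulus is at most $Ck\varrho_i$. It is $CM^2$-Lipschitz in $(t,u)$, because $t/\min(1,rt)=\max(t,1/r)$ and
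\[
 \frac{e^{\ii tu\cdot s_i}-e^{\ii tu\cdot s_l}}t
 =\ii u\cdot(s_i-s_l)\int_0^1e^{\ii tu\cdot\{s_l+x(s_i-s_l)\}}dx .
\]
Take a net of mesh $1/(nM^2)$ with at most $M^C$ points. Restricting the supremum of the weighted sum to this net changes it by at most $C\sum_i|\xi_i|/n=O_p(1/n)$. Symmetrization and the maximal inequality for Rademacher sums bound the expected maximum on the net, given $S_0$, by
\[
 C\sqrt{\log M}\Big\{\sum_i\E(w_i^H)^2k^2\varrho_i^2\Big\}^{1/2}
 =O_p\big(k\sqrt{\log M/n}\big).
\]
Since $\rho(\omega)\ge c\min(1,r\norm\omega)$, the same order bounds $|z(w^1)|_r$. Thus $w^1$ satisfies all three estimates. It remains to calibrate it.

\emph{Local calibration.} Put
\[
 b_i=B^T\tau_i,\qquad e=B^Tz(w^1)=\sum_i\xi_ib_i,\qquad
 G=I+\sum_{i\in S_1}b_ib_i^T,\qquad\bar G=\E(G\mid S_0).
\]
The $b_i$ are bounded. Since $\E(ee^T\mid S_0)\preceq Cn^{-2}\bar G$, we have $e^T\bar G^{-1}e=O_p(n^{-2})$. For $a\ge1$, write $\bar G_a=\bar G+aI$. Then
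\[
 \E\big\{\norm{\bar G_a^{-1/2}(G-\bar G)\bar G_a^{-1/2}}_F^2\mid S_0\big\}
 \le\sum_i\pi_i'(b_i^T\bar G_a^{-1}b_i)^2\le C/a .
\]
With probability at least $1-C/a$, therefore, $(1+a)G\succeq G+aI\succeq\bar G/2$. It follows that $e^TG^{-1}e=O_p(n^{-2})$.

Let $e'=G^{-1}e$ and $c_i=b_i^Te'$. These satisfy
\[
 \norm{e'}^2+\sum_{i\in S_1}c_i^2=e^TG^{-1}e=O_p(n^{-2}).
\]
Subtract $x=\sum_{i\in S_1}c_i\tau_i$ from $w^1$. The imbalance becomes $e-(G-I)e'=e'$. Cauchy--Schwarz, \eqref{eq:radii} and \eqref{eq:tau} give $|x|_r+\norm{D^\circ x}=O_p(k/\sqrt n)$. Also
\[
 \norm x\le\Big(\sum_{S_1}c_i^2\Big)^{1/2}+k^{-1/2}\sum_{S_1}|c_i|=O_p\{(kn)^{-1/2}\}.
\]

\emph{Global calibration.} Take $y=y(e')$ from \eqref{eq:repair} and set $w^\circ=w^1-x-y$. These weights are calibrated, and $\norm y_1=O_p(1/n)$. The vectors $z(w^1)$, $x$ and $z(w^\circ)$ sum to zero, so $y$ does too. By \eqref{eq:pair} and $D_i\le1+n^{1/d}$,
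\[
 |y|_r+\norm{Dy}=O_p(n^{1/d-1})=O_p(n^{-1/2}),
\]
where $d\ge2$ is used. Both corrections preserve all three estimates.
\end{proof}

\section{Feasible covariance and conditional coverage}
\begin{proof}[Proof of Theorem~\ref{th:wald}]
We have $\norm{w^H}_\infty\le C/n$. Because $k\to\infty$, the weights of Lemma~\ref{lem:local} satisfy \eqref{eq:program} with probability tending to one. The variance of $\norm{w^H}^2$ is $O(n^{-3})$. Optimality therefore gives, for each column of $W$,
\begin{equation}\label{eq:size}
 \sum_iW_{ij}^2\le N^{-2}\sum_iL_{ij}^2/\pi_i+o_p(n^{-1})=O_p(n^{-1}).
\end{equation}
Put $V=\sum_iW_iW_i^T\varsigma_i^2$. Calibration gives $X^TW=I$, and hence $W^TW\succeq(X_S^TX_S)^{-1}$. By \eqref{eq:ND}, both $nV$ and its inverse are $O_p(1)$.

Proposition~\ref{pr:risk} and \eqref{eq:program} bound the conditional mean square of each structural error $z(w)^Tv$ by $k^4\sigma_N^2\log M/n=o(n^{-1})$. Also $N^{-1}L^T\zeta=O_p(N^{-1/2})$. Thus
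\begin{equation}\label{eq:linear}
 \widehat\beta-\beta_U=W^T\zeta+o_p(n^{-1/2}).
\end{equation}

\emph{Covariance.} Write $\norm u_W^2=\sum_i\norm{W_i}^2u_i^2$, and let a bar denote averaging over $\mathcal N_i$. Let $\Pi$ be the weighted projection onto the centred columns of $B$. It depends only on $S$ and has rank at most $K$. On units with $W_i\ne0$,
\[
 \widehat e-\zeta=(I-\Pi)(v-\bar v-\bar\zeta)-\Pi\zeta .
\]
The bound $\E_\xi(z^Tv)^2\le\sigma_N^2|z|_r^2$ from Section~\ref{s:basic} holds for every zero-sum $z$. With \eqref{eq:pair}, it gives $\E_\xi(v_i-\bar v_i)^2\le C\sigma_N^2D_i^2$. Conditionally on $S$, it follows that
\begin{gather*}
 \E_\xi\norm{v-\bar v}_W^2\le Ck^4\sigma_N^2/n,\qquad
 \E_\xi\norm{\bar\zeta}_W^2\le C\norm W_F^2/k,\\
 \E_\xi\norm{\Pi\zeta}_W^2\le CK\max_i\norm{W_i}^2 .
\end{gather*}
Each bound is $o_p(n^{-1})$. Hence $\norm{\widehat e-\zeta}_W^2=o_p(n^{-1})$, and Cauchy--Schwarz yields $\widehat V=\sum_iW_iW_i^T\zeta_i^2+o_p(n^{-1})$. Given $(S,v)$, the last sum has mean $V$ and entrywise variance at most
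\begin{equation}\label{eq:fourth}
 C\sum_i\norm{W_i}^4=O_p(k^{-1/2}n^{-2}).
\end{equation}
So $n(\widehat V-V)=o_p(1)$. Together with \eqref{eq:size}, this proves both assertions about $\widehat V$.

\emph{Conditioning.} Draw a second label set $S'$, independent of $(S,v,\zeta)$, and mark its statistics by primes. Let $A=(FVF^T)^{-1/2}F$, which is $O_p(\sqrt n)$. Given $(S,S',v)$, the pair $(AW^T\zeta,A'W'^T\zeta)$ is a sum of independent centred vectors. Its diagonal covariance blocks are identities. The off-diagonal block has norm at most
\[
 O_p(n)\Big(\sum_{i\in S'}\norm{W_i}^2\Big)^{1/2}\norm{W'}_F=O_p\big(\sqrt{n/N}\big),
\]
because the inner sum has expectation at most $\max_i\pi_i\norm W_F^2$ given $S$. The fourth-moment Lyapunov sum is $o_p(1)$ by \eqref{eq:fourth}. Applying the Lyapunov theorem along almost surely convergent subsequences shows that the pair converges to two independent standard Gaussian vectors.

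By \eqref{eq:linear} and covariance consistency, one region covers with limiting probability $1-\alpha_0$, and both cover with limiting probability $(1-\alpha_0)^2$. These probabilities are the first two moments of $P_p(\beta_U\in\mathcal C_F\mid\mathcal U_N)$ under $P_\xi$. The conditional coverage therefore converges to $1-\alpha_0$ in mean square.
\end{proof}

\section{Proof of the lower bound}\label{s:lower}
We write $\sigma=\sigma_N$, $\bar\pi=n/N$ and $\T=\R/2\pi\Z$, and assume $\bar\pi\le1/3$. Total variation distance is denoted by $\TV$.

\subsection{A bound for pairwise independent perturbations}
\begin{lemma}\label{lem:mix}
Let $Q_1,\ldots,Q_N$ be probability measures on finite sets. Let $g_i,h_i$ be bounded random elements of $L_0^2(Q_i)$, the functions of $Q_i$-mean zero. Suppose $\E g_i=\E h_i=0$, the $g_i$ are pairwise independent, and $\norm{g_i}^2\le A/N$. Then, in $L^2(\bigotimes_iQ_i)$,
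\[
 \Big\|\E\sum_ih_i\prod_{l\ne i}(1+g_l)\Big\|^2\le\frac{e^{2A}}N\sum_i\E\norm{h_i}^2 .
\]
\end{lemma}
\begin{proof}
Regard $g=(g_i)$ and $h=(h_i)$ as elements of $\bigoplus_iL_0^2(Q_i)$. Expand the products and group terms by the set $I$ of coordinates that they involve. Different groups are orthogonal, and those with $|I|=1$ vanish. Cauchy--Schwarz within each group bounds the left side by
\[
 \sum_{|I|\ge2}|I|\sum_{i\in I}\Big\|\E\Big(h_i\prod_{l\in I\setminus\{i\}}g_l\Big)\Big\|^2
 \le\sum_{a\ge1}\frac{a+1}{a!}\big\|\E(h\otimes g^{\otimes a})\big\|^2 .
\]
The covariance operator of $g$ is block diagonal and has norm at most $A/N$. For a scalar variable $Z$, this gives $\norm{\E(Zg)}^2\le(A/N)\E Z^2$. Summing over coordinates extends it to $\norm{\E(Z\otimes g)}^2\le(A/N)\E\norm Z^2$ for vector-valued $Z$. Take $Z=h\otimes g^{\otimes(a-1)}$ and use $\norm g^2\le A$. The $a$th squared norm is then at most $A^a\E\norm h^2/N$. Finally, $\sum_{a\ge1}(a+1)A^a/a!\le e^{2A}$.
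\end{proof}

\subsection{The populations and intensities}
Let $C_X$ bound the entries of $X$, and put $a_i=X_{ij}/C_X$. Thus $|a_i|\le1$ and $N^{-1}\ell^Ta=1/C_X$. Fix $0<c_\lambda\le1/2$ with $(1+c_\lambda)/(1-c_\lambda)\le\min(\lambda_+,1/\lambda_-)$. For an integer $m$, to be chosen later, define
\[
 H(u)=\tfrac12\operatorname{Im}\prod_{\nu=1}^m\big(1+\ii m^{-1/2}\cos u_\nu\big),\qquad u\in\T^m .
\]
Since $(1+1/m)^{m/2}<2$, we have $|H|\le1$ and $|\partial_\nu H|\le m^{-1/2}$. For uniform $U$, expanding the product gives $\E H(U)=0$ and
\[
 q(\chi):=\E\{H(U)H(U+\chi)\}
 =\frac18\Big\{\prod_\nu\Big(1+\frac{\cos\chi_\nu}{2m}\Big)-\prod_\nu\Big(1-\frac{\cos\chi_\nu}{2m}\Big)\Big\}.
\]
As a function of $(\cos\chi_\nu)_\nu\in[-1,1]^m$, it satisfies
\begin{equation}\label{eq:q}
 \frac1{16m}\le\frac{\partial q}{\partial\cos\chi_\nu}\le\frac1{4m}.
\end{equation}

Draw $\Theta_\nu=(\omega_\nu,\phi_\nu)$ independently and uniformly from $\T^d\times\T$, and put $U_i=(\omega_\nu\cdot s_i+\phi_\nu)_{\nu\le m}$. The difference of two distinct sites is a nonzero integer vector. For each $\nu$, the phases $U_{i\nu}$ are therefore uniform and pairwise independent across sites. For $|b|\le1/4$ and $\chi\in\T^m$, define
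\[
 \lambda_i(u)=1+c_\lambda a_iH(u),\qquad
 \mu_i(u)=ba_i+(\sigma/4)H(u+\chi).
\]
Then $1/2\le\lambda_i\le3/2$ and $|\mu_i|\le1/2$. Given $(b,\chi,\Theta)$, draw all $\Delta_i\in\{-1,1\}$ and $R_i\in\{0,1\}$ independently, with means $\mu_i(U_i)$ and $\bar\pi\lambda_i(U_i)$. We normalize the intensity at the end.

A site is unlabelled, labelled $+1$ or labelled $-1$ with probabilities
\begin{equation}\label{eq:site}
 1-\bar\pi\lambda_i,\qquad\bar\pi(\lambda_i+G_i)/2,\qquad\bar\pi(\lambda_i-G_i)/2,
\end{equation}
where $G_i=\lambda_i\mu_i$ and all functions are evaluated at $U_i$. Let $Q_{b,\chi}$ be the law of the data after averaging over $\Theta$. Its one-site marginals are determined by
\begin{equation}\label{eq:marginal}
 \E\lambda_i(U)=1,\qquad\E G_i(U)=a_i\{b+c_\lambda\sigma q(\chi)/4\}.
\end{equation}

\subsection{A perturbation that changes the target}
Let $\Pi$ be the uniform law of $(b,\chi)$ on $[-1/8,1/8]\times\T^m$. For $0<\kappa\le1/4$ put $t=\kappa/\sqrt m$ and
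\[
 \chi_\nu'=\chi_\nu-t\sin\chi_\nu,\qquad
 b'=b-c_\lambda\sigma\{q(\chi')-q(\chi)\}/4 .
\]
This map preserves \eqref{eq:marginal}. Taylor's theorem places $\cos\chi_\nu'-\cos\chi_\nu$ between $(t/2)\sin^2\chi_\nu$ and $2t\sin^2\chi_\nu$. By \eqref{eq:q}, $0\le b-b'\le t/16$, so $|b'|\le1/4$. Chebyshev's inequality gives $m^{-1}\sum_\nu\sin^2\chi_\nu\ge1/4$ with probability at least $1-2/m$. Hence
\begin{equation}\label{eq:sep}
 \Pi(b-b'\ge\epsilon)\ge1-2/m,\qquad\epsilon=c_\lambda\sigma t/512 .
\end{equation}

Let $\Pi'$ be the law of $(b',\chi')$. Each map $\chi_\nu\mapsto\chi_\nu'$ is a diffeomorphism of the circle with derivative in $[1-t,1+t]$. The density of $\chi_\nu'$ relative to the uniform law is thus within $2t$ of one. The chi-square divergence of $\chi'$ from uniform is at most $(1+4t^2)^m-1\le e^{4\kappa^2}-1$. Given $\chi'$, the variable $b'$ is uniform on an interval shifted by at most $t/16$. Therefore
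\begin{equation}\label{eq:prior}
 \TV(\Pi,\Pi')\le C\kappa .
\end{equation}

\subsection{The data barely change}
\begin{lemma}\label{lem:hidden}
There are absolute constants $C_1,C$ such that, if $m\ge2C_1n/\log(N/n)$, then $\TV(Q_{b,\chi},Q_{b',\chi'})\le C\kappa$ for every $|b|\le1/8$ and every $\chi$.
\end{lemma}
\begin{proof}
Let $G_i'$ correspond to $(b',\chi')$, and put $E_i=G_i'-G_i$. By \eqref{eq:marginal}, $\E E_i(U)=0$. The derivative bound on $H$ gives $|H(u+\chi')-H(u+\chi)|\le\kappa$, so $|E_i|\le\kappa/2\le1/8$. Moreover, \eqref{eq:q} gives
\[
 \E\{H(U+\chi')-H(U+\chi)\}^2=2\{q(0)-q(\chi'-\chi)\}\le t^2/4 .
\]
Thus $\E E_i(U)^2\le Ct^2$.

Let $E_{i,\nu}$ be the average of $E_i$ over coordinates $u_{\nu+1},\ldots,u_m$, and set $e_{i,\nu}=E_{i,\nu}-E_{i,\nu-1}$. Then $E_{i,0}=0$ and $E_{i,m}=E_i$. Each $e_{i,\nu}$ has mean zero in $u_\nu$, and martingale orthogonality gives
\begin{equation}\label{eq:energy}
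 \sum_\nu\E e_{i,\nu}(U)^2\le Ct^2 .
\end{equation}
For $0\le x\le1$, replace $G_i$ in \eqref{eq:site} by $G_i+E_{i,\nu-1}+xe_{i,\nu}$. Let $Q^{\nu,x}$ be the resulting product law, averaged over $\Theta$. Both labelled outcomes have probability at least $\bar\pi/16$, and the unlabelled outcome has probability at least $1/2$. These laws form a path from $Q_{b,\chi}=Q^{1,0}$ to $Q_{b',\chi'}=Q^{m,1}$, with $Q^{\nu,1}=Q^{\nu+1,0}$.

Fix $\nu$ and condition on all $\Theta_l$ with $l\ne\nu$. Write $\E_\nu$ for expectation over $\Theta_\nu$. The $\E_\nu$-average $Q_i$ of the law at site $i$ does not depend on $x$. Let $1+g_i$ be the density of the site law with respect to $Q_i$, and let $h_i=\partial_xg_i$. Both $g_i$ and $h_i$ lie in $L_0^2(Q_i)$ and have $\E_\nu$-mean zero. The $g_i$ are pairwise independent, since $g_i$ depends on $\Theta_\nu$ only through $U_{i\nu}$.

The functions $\lambda_i,G_i,G_i'$ vary by at most $C/\sqrt m$ when one coordinate changes, and averaging over coordinates preserves this property. Each site probability thus differs from its $\E_\nu$-average by at most $C\bar\pi/\sqrt m$. The lower bounds on the probabilities give
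\[
 \norm{g_i}^2\le C_1\bar\pi/m,\qquad\norm{h_i}^2\le C\bar\pi e_{i,\nu}(U_i)^2 .
\]
The derivative in $x$ of the mixture density $\E_\nu\prod_i(1+g_i)$ is the function bounded in Lemma~\ref{lem:mix}, with $A=C_1n/m$. Bound its $L^1$ norm by its $L^2$ norm, integrate in $x$, and average over the other frequencies using Jensen's inequality. This gives
\[
 \TV(Q^{\nu,0},Q^{\nu,1})\le Ce^A\Big\{\frac{\bar\pi}N\sum_i\E e_{i,\nu}(U)^2\Big\}^{1/2}.
\]
Summing over $\nu$, with Cauchy--Schwarz and \eqref{eq:energy}, yields
\[
 \TV(Q_{b,\chi},Q_{b',\chi'})\le Ce^A\sqrt{\bar\pi m}\,t=C\kappa e^A\sqrt{\bar\pi}.
\]
The condition on $m$ is exactly $e^A\sqrt{\bar\pi}\le1$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{th:lower}}
Take $m=\max\{m_0,\lceil2C_1n/\log(N/n)\rceil\}$ for a constant $m_0$. For an estimator $T$, put
\[
 \mathcal R(b,\chi)=Q_{b,\chi}\{|C_X(T-\beta_{f,j})-b|\ge\epsilon/2\}.
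\]
If $b-b'\ge\epsilon$, Lemma~\ref{lem:hidden} gives $\mathcal R(b,\chi)+\mathcal R(b',\chi')\ge1-C\kappa$. Integrating and using \eqref{eq:sep} and \eqref{eq:prior},
\[
 \int\mathcal R\,d\Pi\ge\tfrac12-C\kappa-1/m_0 .
\]
Choose $\kappa$ and $m_0$ so that the right side is at least $1/2-\eta/2$. Then $\epsilon\ge c\sigma\theta_N\ge cn^{-1/2}$, with $c$ depending on $\eta$.

Put $v_i=(\sigma/4)H(U_i+\chi)$ and $\zeta_i=\Delta_i-\mu_i(U_i)$. Given $(b,\chi)$, the variables $v_i+\zeta_i$ are bounded, centred and pairwise independent after averaging over $\Theta$. Hence
\[
 C_X(\beta_{U,j}-\beta_{f,j})-b=C_XN^{-1}\ell^T(v+\zeta)
\]
has second moment $O(1/N)=o(\epsilon^2)$. Under the full mixture, it follows that $|T-\beta_{U,j}|\ge\epsilon/(4C_X)$ with probability at least $1/2-\eta/2-o(1)$.

Next divide the intensities by their frame mean $\bar\lambda$. The choice of $c_\lambda$ ensures \eqref{eq:acq}. Pairwise independence gives $\E(\bar\lambda-1)^2\le1/N$. Given $\Theta$, the relative entropy between the old and new laws of $S$ is at most $Cn(\bar\lambda-1)^2$. By Pinsker's inequality, the joint law of $(\Delta,S)$ changes by $O(\sqrt{n/N})=o(1)$ in total variation.

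Finally, fix $(b,\Theta)$ for which the error probability is at least its mixture average. The intensity is now deterministic, and the labels are independent of $\Delta$. The phase $\chi$ remains uniform, so
\[
 v(s)=(\sigma/4)H\big\{(\omega_\nu\cdot s+\phi_\nu)_\nu+\chi\big\},\qquad s\in\Z^d,
\]
is centred and strictly stationary. Given $v$, the $\zeta_i$ are independent and centred, with variance $1-\mu_i^2\in[3/4,1]$. Since $|\zeta_i|\le3/2$, their fourth moments are at most $9/4$. If $a$ is constant, the same conditional construction on all of $\Z^d$ makes $\Delta$ strictly stationary.\qed

\section{Proofs of the corollaries and verification of examples}\label{s:cor}
\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The assumptions make $\log M$, $\log N$ and $n\theta_N^2=\log(N/n)$ comparable. Choose calibrated weights minimizing $\sigma_N^2|z(w)|_r^2+\norm{z(w)}^2$. Lemma~\ref{lem:local} with $k=2$ bounds the minimum by $O_p\{(1+\sigma_N^2\log N)/n\}$. By Proposition~\ref{pr:risk} and conditional independence of the nugget, a constant multiple of this minimum bounds the mean squared error given $S$.

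If $\sigma_N^2\log(N/n)\ge1$, Theorem~\ref{th:lower} gives the lower bound, since its field has variogram at most $\sigma_N^2/4$. Otherwise take $\lambda=1$, $v=0$, a standard Gaussian nugget and the two trends $\pm\kappa n^{-1/2}X_{ij}$. The relative entropy between the data laws is at most $C\kappa^2$, and the targets are $\beta_{f,j}\pm\kappa n^{-1/2}+O_p(N^{-1/2})$. The two-point testing inequality gives the lower bound $n^{-1/2}$.

Wald validity follows from Theorem~\ref{th:wald}. For the last assertion, apply Theorem~\ref{th:lower} to the midpoint of the interval. If $\sigma_N^2\log N\to\infty$, an interval of length $O_p(n^{-1/2})$ misses the target with probability at least $1/2-\eta-o(1)$ along some admissible sequence, for every $\eta>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
Here $N\asymp M^d$ and $r\to\infty$, so the interior cone property of a Lipschitz domain gives \eqref{eq:F}. Since $r/M\le2n^{-1/d}$, the sampled field $Z$ belongs to $\mathcal V(\sigma_1)$ with $\sigma_1^2=O\{(\log n)^{-a}\}$. Fourier inversion and Cauchy--Schwarz give
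\[
 \Big\{\sum_iz_i\mu(s_i/M)\Big\}^2\le C\int_{\R^d}|\widehat z(u/M)|^2(1+\norm u^2)^{-t}du .
\]
The right side is the variance of the same contrast for a Mat\'ern field of smoothness $t-d/2>0$, whose variogram is $O(\norm h^c)$ for some $c>0$. The sampled mean therefore belongs to $\mathcal V(\sigma_2)$ with $\sigma_2^2=O(n^{-c/d})$. Adding the two dominating variograms and doubling shows that $v\in\mathcal V(\sigma_N)$ with $\sigma_N^2=2\sigma_1^2+2\sigma_2^2$. Since $\log M=O(\log n)$, we obtain $k^4\sigma_N^2\log M\to0$.
\end{proof}

For the binary example, let $v$ be the logistic transform of a fixed Gaussian Mat\'ern field, and draw the $Y_i$ conditionally independently with means $v_i$. The transform is Lipschitz, so $v$ is stationary with a variogram of order $\norm h^c$. The latent field is almost surely bounded on the unit cube, which gives \eqref{eq:ND} for $\zeta=Y-v$. The term $-f$ is absorbed in $B\gamma$.

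For the Gaussian fields of \citet{shirota}, the basis coefficients are independent, with variances at most $C(1+|h|)^{-a}$ for some $a>d$. Each Fourier or cosine basis function of degree $|h|$ is a bounded combination of at most four plane waves of frequency $O(|h|/M)$. Cauchy--Schwarz within each combination gives a dominating stationary field, and hence membership of $\mathcal V(\sigma_N)$ with
\[
 \sigma_N^2\le C\sum_h(1+|h|)^{-a}\min\{1,|h|^2n^{-2/d}\}=O(n^{-c}).
\]
Theorem~\ref{th:wald} therefore applies when $d\ge2$ and $N\le n^C$.

\end{document}
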